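\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\Q{\mathcal{Q}}
\def\A{\mathcal{A}}
\def\R{\mathbb{R}}
\def\e{{\bf e}}
\def\done{\rule{7pt}{7pt}}

\title{\LARGE \bf
On the Parallelogram Law and Quadratic Lyapunov Functions for
Equal-Neighbor Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of a theorem of Olshevsky and Tsitsiklis
\cite{OT08}: for every $n\geq 8$, the equal-neighbor iterations on the
connected undirected graphs with $n$ nodes have no common quadratic
Lyapunov function. The proof uses one averaging step and the
parallelogram law, and needs no symmetrization. We also show that, for
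$n\geq 8$, four fixed graphs rule out every such function that is
positive away from consensus.
\end{abstract}

\section{Introduction}

One of the simplest ways for a group of agents to agree on a number is
for each of them to keep replacing its value by the average of the
values in its neighborhood. As long as the communication graph stays
undirected and connected, agreement is reached in the limit, however
the graph changes over time. It is natural to look for a quadratic
measure of disagreement that no step of this process can increase.

Jadbabaie, Lin, and Morse \cite{JLM03} found by computation that there
is no such Lyapunov function for ten agents. Olshevsky and Tsitsiklis
\cite{OT08} proved that there is none for any $n\geq 8$ agents, even if
degenerate quadratic forms are allowed. In this note, we prove their
theorem, under the same hypotheses and for the same range of $n$, by a
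shorter and more direct argument.

Section II describes the model and the earlier work. Section III states
the theorem and gives the whole proof. Section IV, which the proof does
not depend on, uses the same example to produce an obstruction that
consists of only four graphs.

\section{The Agreement Algorithm}

Let $G$ be an undirected graph on the nodes $1,\ldots,n$, with a
self-loop at each node. We write $N_i$ for the set of neighbors of $i$,
which includes $i$ itself. One iteration of the {\it symmetric,
equal-neighbor} model on $G$ takes a vector of values $x\in\R^n$ to the
vector $Ax$ given by
$$(Ax)_i=\frac{1}{|N_i|}\sum_{j\in N_i}x_j .$$
We denote by $\A$ the set of matrices $A$ that arise in this way from
connected graphs. If $x(t+1)=A(t)x(t)$, with $A(t)\in\A$ for all $t$,
then all components of $x(t)$ tend to the same limit; see
\cite{T84,JLM03}, where weaker connectivity assumptions are also
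treated.

The only earlier proof known to us that $\A$ has no quadratic Lyapunov
function is the one in \cite{OT08}, which also appears in
\cite[Appendix A]{O10}. It has three stages. First, a hypothetical
Lyapunov function is summed over all $n!$ relabelings of the agents,
and the sum is shown to be a Lyapunov function. Second, the
permutation-invariant quadratic forms that vanish at consensus are
shown to be the multiples of the sample variance. Third, one iteration
on a particular graph is shown to raise the variance of a particular
vector from $80$ to more than $80.6$.

Our argument does without the first two stages, and computes no
variance. It works with the given quadratic form, and shows that this
form vanishes on every difference of two unit vectors. From
\cite{OT08} we keep the idea of linking two stars whose centers hold
the extreme values. Pairs of identical stars, with changing centers,
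were used in \cite{OT13} to prove an exponential lower bound on the
convergence time, a bound credited there to Cao, Spielman, and Morse.
The way in which we choose signs is a standard device from vector
balancing; see, e.g., \cite[Chapter 2]{AS}.

\section{The Example}

Let $\e$ be the all-ones vector in $\R^n$, and let $\e^{(i)}$ be the
$i$th unit vector. The definition and the theorem below are those of
\cite{OT08}.

\begin{definition}\label{d:l}
The class $\Q$ consists of the functions $Q(x)=x^TMx$ on $\R^n$ such
that:
\begin{itemize}
\item[(a)] $M$ is a symmetric, nonnegative definite matrix, and
$M\neq 0$;
\item[(b)] $Q(Ax)\leq Q(x)$ whenever $A\in\A$ and $x\in\R^n$;
\item[(c)] $Q(\e)=0$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:main}
For every $n\geq 8$, the class $\Q$ is empty.
\end{theorem}

We will use two elementary facts about a nonnegative definite form
$Q(x)=x^TMx$. The first is that $Q(x)=0$ implies $Mx=0$. The second is
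the parallelogram law,
\begin{equation}\label{eq:par}
Q(y+z)+Q(y-z)=2Q(y)+2Q(z).
\end{equation}

The plan is to take four disjoint pairs of nodes, and to make the pair
whose disagreement costs the least, as measured by $Q$, the centers of
two stars. One iteration doubles the values at the six leaves, and the
decrease at the centers is too small to pay for this. We first record
the iteration.

\begin{lemma}\label{l:step}
Let $n\geq 8$ and $c=3/(n-3)$. Let $u,w\in\R^n$ have disjoint supports,
the nonzero entries of $u$ being $1,-1$ and those of $w$ being
$1,1,1,-1,-1,-1$, in any order. Then, some $A\in\A$ satisfies
$$A(3u+w)=cu+2w.$$
\end{lemma}

\noindent{\bf Proof:} Give the nodes the values $3u+w$, and call the
two nodes with values $\pm3$ the centers. Join the centers to each
other, each node with value $\pm1$ to the center of the same sign, and
each node with value $0$ to both centers. This graph is connected
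(see Figure \ref{f1}). In one iteration, the values change as follows:
$$\pm1\ \mapsto\ \pm\frac{1+3}{2}=\pm2,\qquad
0\ \mapsto\ \frac{0+3-3}{3}=0,\qquad
\pm3\ \mapsto\ \pm\frac{3-3+1+1+1}{n-3}=\pm c.$$
The new vector is therefore $cu+2w$. \done

\begin{figure}
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=9mm,inner sep=0pt}]
\node[v] (p) at (-1.5,0) {$3$};
\node[v] (m) at (1.5,0) {$-3$};
\node[v,dashed] (z) at (0,1.4) {$0$};
\draw (p)--(m);
\draw[dashed] (p)--(z);
\draw[dashed] (m)--(z);
\foreach \k/\h in {1/-1.2,2/0,3/1.2}{
  \node[v] (a\k) at (-3.8,\h) {$1$};
  \node[v] (b\k) at (3.8,\h) {$-1$};
  \draw (p)--(a\k);
  \draw (m)--(b\k);
}
\end{tikzpicture}
\caption{\label{f1} The graph of Lemma \ref{l:step}, labeled with the
values $3u+w$. The dashed node stands for $n-8$ nodes, each joined to
both centers. Self-loops are omitted from the drawing.}
\end{figure}

\vspace{5pt}
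\noindent{\bf Proof of Theorem \ref{th:main}:} Suppose that $Q\in\Q$.
Take any four disjoint pairs of nodes $\{i_k,j_k\}$, $k=1,\ldots,4$.
Let $u_k=\e^{(i_k)}-\e^{(j_k)}$ and $q_k=Q(u_k)\geq0$, and number the
pairs so that $q_1$ is the smallest. By (\ref{eq:par}), one of
$Q(y+z)$ and $Q(y-z)$ is always at least $Q(y)+Q(z)$. Using this
twice, we choose the signs in $w=u_2\pm u_3\pm u_4$ so that
$Q(w)\geq q_2+q_3+q_4$.

We apply Lemma \ref{l:step} to $u_1,w$ and to $u_1,-w$. Condition (b)
gives
$$Q(cu_1+2w)\leq Q(3u_1+w),\qquad Q(cu_1-2w)\leq Q(3u_1-w).$$
Adding these and using (\ref{eq:par}), we obtain
$c^2q_1+4Q(w)\leq 9q_1+Q(w)$. Therefore,
$$9q_1\ \leq\ 3(q_2+q_3+q_4)\ \leq\ 3Q(w)\ \leq\ (9-c^2)\,q_1 .$$
Since $c>0$, this forces $q_1=0$, and then $q_2=q_3=q_4=0$ as well.

Because $n\geq8$, every pair of nodes is one of four disjoint pairs.
Thus, $Q(\e^{(i)}-\e^{(j)})=0$, and hence $M\e^{(i)}=M\e^{(j)}$, for
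all $i$ and $j$. The columns of $M$ are then all equal, and by (c)
their sum $M\e$ is zero. It follows that $M=0$, which contradicts (a).
\done

\section{An Obstruction Consisting of Four Graphs}

The graphs in the preceding proof were chosen after looking at $Q$. Can
a few graphs, fixed in advance, do the same work? They can, if we make
the usual requirement that a Lyapunov function be positive at every
vector that is not a multiple of $\e$.

\begin{proposition}\label{p:four}
For every $n\geq8$, there exist $A_1,\ldots,A_4\in\A$ with the
following property. If $Q$ is a nonnegative definite quadratic form,
and $Q(A_kx)\leq Q(x)$ for all $x$ and $k$, then $Q$ vanishes at the
vectors $u_k=\e^{(2k-1)}-\e^{(2k)}$, $k=1,\ldots,4$. In particular, $Q$
cannot be positive at every vector that is not a multiple of $\e$.
\end{proposition}

\noindent{\bf Proof:} We borrow a classical sign pattern from
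quaternion multiplication:
$$S=\begin{pmatrix}
0&1&1&1\\ -1&0&-1&1\\ -1&1&0&-1\\ -1&-1&1&0
\end{pmatrix},\qquad S^T=-S,\qquad S^TS=3I.$$
Let $w_k=\sum_l s_{kl}u_l$, and let $A_k$ be the matrix that Lemma
\ref{l:step} provides for $u_k,w_k$. For all scalars $a$ and $b$, we
have $(aI+bS)^T(aI+bS)=(a^2+3b^2)I$. Hence, the cross terms cancel when
the following sum is expanded in terms of $u_1,\ldots,u_4$:
$$\sum_{k=1}^4Q(au_k+bw_k)=(a^2+3b^2)\sum_{k=1}^4Q(u_k).$$
Adding the four inequalities $Q(cu_k+2w_k)\leq Q(3u_k+w_k)$ now yields
$$(c^2+12)\sum_{k=1}^4Q(u_k)\ \leq\ 12\sum_{k=1}^4Q(u_k),$$
so that $Q(u_k)=0$ for every $k$. \done

\vspace{5pt}
These four graphs are relabelings of the one in Figure \ref{f1}, which
is a tree when $n=8$. By contrast, if the degree $d_i=|N_i|$ of each
node is the same in all graphs of a family, then
$\sum_i d_i(x_i-\bar x)^2$, where $\bar x$ is the degree-weighted mean,
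is nonincreasing along the iterations and positive away from consensus;
see \cite[Section IV]{OT08} and \cite{OT13}.

\begin{thebibliography}{9}

\bibitem{AS} N.\ Alon and J.\ H.\ Spencer, {\it The Probabilistic
Method,} 3rd edition, Wiley, 2008.

\bibitem{JLM03} A.\ Jadbabaie, J.\ Lin, and A.\ S.\ Morse,
``Coordination of groups of mobile autonomous agents using nearest
neighbor rules,'' {\it IEEE Transactions on Automatic Control,}
Vol.\ 48, No.\ 6, pp.\ 988--1001, 2003.

\bibitem{O10} A.\ Olshevsky, ``Efficient Information Aggregation
Strategies for Distributed Control and Signal Processing,'' Ph.D.\
Thesis, MIT, 2010; arXiv:1009.6036.

\bibitem{OT08} A.\ Olshevsky and J.\ N.\ Tsitsiklis, ``On the
nonexistence of quadratic Lyapunov functions for consensus
algorithms,'' {\it IEEE Transactions on Automatic Control,} Vol.\ 53,
No.\ 11, pp.\ 2642--2645, 2008; arXiv:0706.2876.

\bibitem{OT13} A.\ Olshevsky and J.\ N.\ Tsitsiklis, ``Degree
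fluctuations and the convergence time of consensus algorithms,''
{\it IEEE Transactions on Automatic Control,} Vol.\ 58, No.\ 10, 2013;
arXiv:1104.0454.

\bibitem{T84} J.\ N.\ Tsitsiklis, ``Problems in Decentralized Decision
Making and Computation,'' Ph.D.\ Thesis, MIT, 1984.

\end{thebibliography}
\end{document}
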